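# Online Tensor Prediction: Minimax Regret and the Placement of Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret bound of Pothier, Girson and Aeron for online prediction of $m\times n\times d$ tensors can be improved. Their comparators have entries in $[-1,1]$, and the $k$-th Fourier face is decomposable with budget $(\beta_k,\tau_k)$. The bound on the entries couples the faces, and we express this coupling by a finite program with value $\Phi^2$. Whenever the budgets do not increase with frequency, the minimax regret for $G$-Lipschitz losses is $\Theta(G\min\{T,\Phi\sqrt T\})$, with absolute constants. This can be polynomially smaller than the sum of the optimal rates of the separate faces. We then show that the list of budgets does not determine the regret. For long horizons, assigning the same budgets to other frequencies can lower the minimax regret by a factor of order $\sqrt{\log d}$, and never by more.

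## I. Introduction

This paper concerns the limits of online prediction of a 3-D array of size $m\times n\times d$. In each of $T$ rounds an adversary names an entry. The learner guesses its value and is charged by a convex $G$-Lipschitz loss. Performance is measured by the regret against the best tensor in a given class.

Pothier, Girson and Aeron [1] proposed a class adapted to the t-product of [2]. Its tensors have entries in $[-1,1]$. After a Fourier transform along the tubes, face $k$ must have a positive semidefinite decomposition with diagonal at most $\beta_k$ and trace at most $\tau_k$. Their regret bound is
$$2G\sqrt{T\log(2(m+n))\Big(\sum_k\beta_k\Big)\Big(\sum_k\tau_k\Big)}.\tag{1}$$

The class is constrained in two domains, since the budgets apply after the transform and the entry bound before it. The bound (1) exploits only the budgets. We show that the entry bound has two effects. First, it makes the faces compete for the energy of each tube, which changes the regret by polynomial factors. Second, the energy that a bounded tube can carry depends on the additive structure of its frequencies. We find the size of both effects up to absolute constants.

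### A. Relation to existing work

Decomposability was introduced for matrices by Hazan, Kale and Shalev-Shwartz [3]. They proved (1) for $d=1$, along with lower bounds for particular classes. Following Christiano [4], Moridomi, Hatano and Takimoto [5] used a log-determinant regularizer to remove the logarithm in the matrix case. Adding the matrix rates over the faces suggests the rate $G\sqrt T\sum_k\sqrt{\beta_k\tau_k}$. Section V shows that this too can be far from optimal. Later work on online tensor learning [6], and on lower bounds for low tubal rank [7], concerns stochastic observations. We know of no published analysis of the minimax regret of the game in [1] for $d>1$.

Several of our tools have precedents. The prediction rule is a relaxation in the sense of [8], with correction terms in the spirit of [9]. The lower bound fills whole rows, as in [3], and builds bounded tubes by the entropy method of discrepancy theory [10].

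A factor $\sqrt{\log d}$ is familiar from random trigonometric polynomials [11], and random spectra are known to behave unlike intervals in the uniform norm [12]. To show that the factor is present in the regret, we need an inequality for *every* polynomial with a given spectrum. For independent sample points such inequalities are part of the theory of random polytopes [13]. Our points form a single cyclic orbit, and we treat them by adapting a covering argument of Rogers [14].

### B. Organization of the paper

Section II defines the class and its complexity measure, and Section III constructs a regularizer. Section IV states the problem, the main results and the algorithm. Section V evaluates the regret in examples. The remaining proofs are in the Appendix.

### C. Notation

We assume $m\le n$, transposing if necessary. Tubes are indexed by $\mathbb Z_d$, and $\omega=e^{2\pi\mathrm i/d}$. We write $\mathbb Z_d^+=\{0,\dots,\lfloor d/2\rfloor\}$. The Fourier faces of a tensor $\mathcal A$ are
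$$\widehat{\mathcal A}^{(k)}(i,j)=\frac1d\sum_{s}\mathcal A(i,j,s)\,\omega^{-ks}.$$
The unitary and unnormalized transforms both appear in [1]. They multiply the budgets by $\sqrt d$ and $d$, so our normalization is the most favourable of the three for (1).

The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants.

## II. Decomposable 3-D tensors

### A. The comparator class

**Definition II.1** ([1], [3]). A matrix $\mathbf M\in\mathbb C^{m\times n}$ is *$(\beta,\tau)$-decomposable* if
$$\operatorname{sym}(\mathbf M):=\begin{pmatrix}0&\mathbf M\\ \mathbf M^\dagger&0\end{pmatrix}=\mathbf P-\mathbf N,$$
where $\mathbf P,\mathbf N\succeq0$ have diagonal entries at most $\beta$ and $\operatorname{Tr}\mathbf P+\operatorname{Tr}\mathbf N\le\tau$. The class $\mathcal S(\boldsymbol\beta,\boldsymbol\tau)$ consists of all $\mathcal A\in[-1,1]^{m\times n\times d}$ such that each $\widehat{\mathcal A}^{(k)}$ is $(\beta_k,\tau_k)$-decomposable.

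We call $(\boldsymbol\beta,\boldsymbol\tau)$ a *profile*. Faces $k$ and $-k$ are conjugate, and we give them equal budgets. A profile is *low-pass* if $\beta_k$ and $\tau_k$ are nonincreasing on $\mathbb Z_d^+$.

Replacing $\beta_k$ by $\min(\beta_k,\tau_k)$, and then $\tau_k$ by $\min(\tau_k,4n\beta_k)$, preserves both the class and the low-pass property. We therefore assume
$$\beta_k\le\tau_k\le4n\beta_k.\tag{2}$$
A face is *active* if $\tau_k>0$. The other faces vanish, and we assume that at least one is active. By Parseval's identity, every tensor in the class satisfies
$$E_{ij}:=\sum_k|\widehat{\mathcal A}^{(k)}(i,j)|^2\le1.\tag{3}$$

### B. Positive semidefinite lifts

A *lift* of $\mathbf M$ is a matrix $\mathbf W\succeq0$ of order $m+n$ with upper right block $\mathbf M$. Part (b) of the next lemma is essentially from [3].

**Lemma II.1.**

(a) $\mathbf M$ is $(\beta,\tau)$-decomposable if and only if it has a lift with diagonal at most $2\beta$ and trace at most $\tau$.

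(b) In that case it also has a lift with trace at most $\tau$ and $\mathbf W(v,v)^2\le\|\operatorname{sym}(\mathbf M)(v,:)\|_2^2$ for all $v$.

(c) Let $0<\tau\le4n\beta$, and let $y\in\mathbb R_+^m$ satisfy $\|y\|_1\le\tau$ and $\|y\|_2^2\le\beta\tau$. If $|\mathbf M(i,j)|\le y_i/(4\sqrt n)$ for all $i,j$, then $\mathbf M$ is $(\beta,\tau)$-decomposable.

### C. A complexity measure

**Definition II.2.** An array $y\in\mathbb R_+^{m\times d}$ is *feasible* if, for all $i$ and $k$,
$$\sum_ky_{ik}^2\le n,\qquad\sum_iy_{ik}\le\tau_k,\qquad\sum_iy_{ik}^2\le\beta_k\tau_k.$$
Its *value* is $\sum_i(\sum_ky_{ik})^2$. We denote the largest value by $\Phi^2$.

One may think of $y_{ik}$ as the length of row $i$ in face $k$. The first constraint then comes from (3). Note that $\Phi$ does not depend on the order of the faces.

It is useful to allow fractional rows. Let $\mathcal B=\{y\in\mathbb R_+^d:\|y\|_2^2\le n\}$. Let $\Phi_*^2$ be the supremum of $\int\|y\|_1^2\,d\nu$ over finitely supported measures $\nu\ge0$ on $\mathcal B$ with
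$$\nu(\mathcal B)\le m,\qquad\int y_k\,d\nu\le\tau_k,\qquad\int y_k^2\,d\nu\le\beta_k\tau_k.\tag{4}$$

**Lemma II.2.** $\Phi^2\le\Phi_*^2\le2\Phi^2$.

## III. A multi-scale log-determinant

For a convex function $F$, define the midpoint gap
$$D_F(W,W')=F(W)+F(W')-2F\big(\tfrac12(W+W')\big).$$
In place of the von Neumann entropy of [1], we use the following convex function of $\mathbf X\succeq0$:
$$\psi(\mathbf X)=-\int_0^1\log\det(\mathbf I+\mathbf X/u)\,\sqrt u\,du.$$

**Lemma III.1.** We have $-2\operatorname{Tr}\mathbf X\le\psi(\mathbf X)\le0$. Moreover, let $x$ be the sum of the four diagonal entries of $\mathbf X,\mathbf X'\succeq0$ at indices $v$ and $v'$. Then
$$|\mathbf X(v,v')-\mathbf X'(v,v')|^2\le10\max(\sqrt x,x^2)\,D_\psi(\mathbf X,\mathbf X').$$

The weights given to the faces come from the dual of the linear program (4).

**Lemma III.2.** There are $\mu\ge0$ and, for each active $k$, numbers $\theta_k,b_k>0$ such that
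$$\theta_k\ge b_k\beta_k,\qquad m\mu+\sum_k\theta_k\tau_k\le3\Phi^2,$$
and
$$\sum_{k:\,\theta_k\le z}\min\Big(\frac1{b_k},\frac n{z^2}\Big)\le4\qquad\text{whenever } z>0,\ z^2\ge\mu.\tag{5}$$

## IV. Minimax regret for tensors: Problem set-up and main results

> **The prediction game.** For $t=1,\dots,T$:
> 1. The adversary names an entry $(i_t,j_t,s_t)$.
> 2. The learner announces $p_t\in[-1,1]$.
> 3. The adversary reveals a convex $G$-Lipschitz function $l_t$, and the learner pays $l_t(p_t)$.

The regret against a class $\mathcal S$ is
$$\sum_tl_t(p_t)-\min_{\mathcal A\in\mathcal S}\sum_tl_t(\mathcal A(i_t,j_t,s_t)).$$
Let $\mathfrak R_T(\mathcal S)$ be its minimax expected value. Every class admitted in [1] is contained in $\mathcal S(\boldsymbol\beta,\boldsymbol\tau)$, so the minimax regret of this class is the best possible replacement for (1).

We assume $T\ge n$, which loses nothing. At most $T$ rows and $T$ columns are ever named, and decomposability survives permutation, restriction and padding with zeros. Hence one may replace $m,n$ by $\min(m,T),\min(n,T)$ before imposing (2).

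**Theorem IV.1 [Main Result].** *Let $\mathcal S=\mathcal S(\boldsymbol\beta,\boldsymbol\tau)$ and $\Psi(T)=G\min\{T,\Phi\sqrt T\}$. For every low-pass profile,*
$$\mathfrak R_T(\mathcal S)\asymp\Psi(T).$$
*For every profile,*
$$c\,\Psi\big(T/\log(ed)\big)\le\mathfrak R_T(\mathcal S)\le C\,\Psi(T).$$

The upper bound is achieved by a deterministic learner that always predicts an entry of a tensor in $\mathcal S$. The lower bounds use an oblivious adversary with linear losses.

The logarithm cannot be removed. For a symmetric set $\Lambda\subset\mathbb Z_d$, let $\mathcal S_\Lambda$ be the class of tensors with entries in $[-1,1]$ whose faces vanish outside $\Lambda$. It corresponds to $\beta_k=\tau_k=2mn$ on $\Lambda$ and zero elsewhere, and it has $\Phi^2=mn|\Lambda|$.

**Theorem IV.2.** *Let $r=\lceil(\log d)^{5/4}\rceil$ and $\Lambda=\{0,\pm k_1,\dots,\pm k_r\}$, where the $k_h$ are independent and uniform in $\mathbb Z_d$. With probability tending to one as $d\to\infty$, we have $|\Lambda|=2r+1$ and, for all $m,n,T$,*
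$$\mathfrak R_T(\mathcal S_\Lambda)\le CG\sqrt{\frac{mn|\Lambda|T}{\log d}}.$$

Comparing this set with the low-pass set $\{-r,\dots,r\}$ gives the following.

**Corollary IV.1.** *Let $T\ge\max\{n,\Phi^2\log(ed)\}$. Two profiles that differ by a permutation of the faces have minimax regrets within a factor $C\sqrt{\log(ed)}$. For every large $d$ and all $m,n$, a factor $c\sqrt{\log d}$ occurs.*

Thus no bound that treats the faces symmetrically, as (1) does, can be tight for all profiles.

***Proof outline***: For the upper bound we combine $\psi$ with a quadratic penalty that grows on the rows and columns already visited. For the lower bounds we turn a feasible array into bounded tubes that correlate with random signs. For Theorem IV.2 we show that a bounded tube with spectrum $\Lambda$ has energy $O(1/\log d)$, apart from a component with bounded sum of absolute coefficients.

### A. A two-point prediction rule

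Let $\mathcal K$ be a compact convex set, and let $e_t:\mathcal K\to[-1,1]$ be affine. Let $R$ and $H_t$ be continuous convex functions on $\mathcal K$. We require that $e_t$ and $H_t$ be known before the $t$-th prediction.

> **Algorithm 1.** Set $F_0=R$. In round $t$:
> 1. Let $\phi_t(g)=\min_{\mathcal K}(F_{t-1}+H_t+ge_t)$, and predict $p_t=\frac12(\phi_t(1)-\phi_t(-1))$.
> 2. Choose $g_t\in[-1,1]$ with $Gg_t\in\partial l_t(p_t)$.
> 3. Set $F_t=F_{t-1}+H_t+g_te_t$.

**Lemma IV.1.** Suppose that for all $t$ and all $W,W'\in\mathcal K$,
$$|e_t(W)-e_t(W')|\le D_{R+H_1+\dots+H_{t-1}}(W,W')+H_t(W)+H_t(W').\tag{6}$$
Then $p_t\in e_t(\mathcal K)$, and the regret against any $W\in\mathcal K$ is at most
$$G\Big(R(W)-\min R+\sum_tH_t(W)\Big).$$

### B. An algorithm for decomposable tensors

Take the numbers of Lemma III.2. For active $k$ put
$$\sigma_k=\min(1/b_k,\,n/\theta_k^2),\qquad u_k=\theta_k\sigma_k.$$
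Face $k$ has *type I* if $1/b_k<n/\theta_k^2$, and *type II* otherwise.

Let $\mathcal K$ be the set of tuples $W=(\mathbf W_k)$ that lift the active faces of some $\mathcal A\in\mathcal S$ and satisfy:

- $\operatorname{Tr}\mathbf W_k\le\tau_k$ for every active $k$;
- $\mathbf W_k(v,v)\le2\beta_k$ for every $v$ and every $k$ of type I;
- $\sum_{k\text{ of type II}}\mathbf W_k(v,v)^2\le n$ for every $v$.

This set is compact and convex. Every $\mathcal A\in\mathcal S$ is represented in it: use Lemma II.1(a) for type I, and Lemma II.1(b) together with (3) for type II. Set $e_t(W)=\mathcal A(i_t,j_t,s_t)$.

Let $N_t$ count the rounds $t'\le t$ with $i_{t'}=i_t$ or $j_{t'}=j_t$. Put $\lambda=\Phi/\sqrt T$ and $z_t=\sqrt{\mu+\lambda^2N_t}$. We run Algorithm 1 with
$$R=\frac1\lambda\Big[\frac\mu n\sum_{i,j}E_{ij}+\sum_k\theta_ku_k\,\psi(\mathbf W_k/u_k)\Big],\qquad Q_t=\frac\lambda n\sum_{i=i_t\text{ or }j=j_t}E_{ij},$$
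$$H_t=Q_t+810\lambda+\frac{30\lambda}{z_t}\sum_{k:\,\theta_k>z_t}\big(\mathbf W_k(i_t,i_t)+\mathbf W_k(m+j_t,m+j_t)\big).$$
Once the weights are fixed, each round requires two convex programs in $O((m+n)^2d)$ variables.

## V. Worked examples

Throughout this section $Y_i=\sum_ky_{ik}$.

### A. Equal budgets

Give $r$ faces the budget $(\beta,\tau)$ and let the others vanish. Then
$$\Phi^2\asymp\min\{r^2\beta\tau,\ r^{3/2}\tau\sqrt n,\ rmn\}.\tag{7}$$
The three upper bounds follow from $Y_i^2\le r\sum_ky_{ik}^2$ and $Y_i^2\le\sqrt{rn}\,Y_i$. For the lower bound, place mass $\min\{m,\tau\sqrt{r/n},\beta\tau r/n\}$ at the vector equal to $\sqrt{n/r}$ on these faces, and apply Lemma II.2.

For instance, take $m=n$, $r=d\le n$, $\beta=\sqrt n$ and $\tau=n$. The long-horizon minimax regret has order $G(dn)^{3/4}\sqrt T$. The sum of the matrix rates is larger by a factor $d^{1/4}$, and (1) is larger by a further $\sqrt{\log n}$.

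### B. Unequal nuclear norms

When $\beta_k=\tau_k$, the constraint on face $k$ is simply $\|\widehat{\mathcal A}^{(k)}\|_*\le\tau_k/2$. Suppose that every nonzero $\tau_k$ is at least $\sqrt n$, and sort the budgets as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$. Then
$$\Phi^2\asymp\min_{0\le h\le d}\Big\{mnh+\sum_{l>h}\sqrt{nl}\;\tau_{(l)}\Big\}.$$

For the upper bound, index the faces in sorted order and sum the inequalities $Y_i^2\le2nh+4\sum_{l>h}\sqrt{nl}\,y_{il}$.

For the lower bound, give mass $\nu_l=\tau_{(l)}/\sqrt{nl}$ to the vector $\sqrt{n/l}\,\mathbf 1_{(l/2,l]}$, whose squared $\ell_1$ norm is at least $nl/4$. The moment constraints in (4) hold because $\sum_{k\le l<2k}\tau_{(l)}/l\le\tau_{(k)}$ and all coordinates are at most $\sqrt n$. Let $h$ be least with $\sum_{l>h}\nu_l\le m$. The masses with $l>h$ give value at least $\frac14\sum_{l>h}\sqrt{nl}\,\tau_{(l)}$. If $h\ge1$, the masses with $l\ge h$, scaled down to total $m$, give at least $mnh/4$.

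### C. The tensor nuclear norm

Consider the tensors with entries in $[-1,1]$ and $\sum_k\|\widehat{\mathcal A}^{(k)}\|_*\le B$, where $\sqrt{nd}\le B\le m\sqrt{nd}$. Their minimax regret has order
$$G\min\big\{T,\ (nd)^{1/4}\sqrt{BT}\big\}.$$
The lower bound follows from (7) with $r=d$ and $\beta=\tau=2B/d$.

For the upper bound take $\mu=0$, $b_k=d$ and $\theta_k=\sqrt{nd}$. Then (5) holds and every face has type II. Appendix B uses the trace constraints only to bound $\sum_k\theta_k\operatorname{Tr}\mathbf W_k$. It therefore applies with the single constraint $\sum_k\operatorname{Tr}\mathbf W_k\le2B$, and with $B\sqrt{nd}$ in place of $\Phi^2$.

## VI. Conclusion and Future Work

We have determined the minimax regret of the game in [1], up to absolute constants, for all low-pass profiles. For an arbitrary profile and a long horizon, the regret lies between $cG\Phi\sqrt{T/\log(ed)}$ and $CG\Phi\sqrt T$, and both ends occur. We do not have a formula that locates a given profile within this range. By Corollary IV.1, such a formula must depend on the frequencies as well as on the budgets.

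## VII. Appendix

### A. Proofs of the lemmas

*Proof of Lemma II.1.* (a) Let $\mathbf J=\operatorname{diag}(\mathbf I_m,-\mathbf I_n)$. Given $\mathbf P,\mathbf N$, take $\mathbf W=\mathbf P+\mathbf{JNJ}$. Given $\mathbf W$, take $\mathbf P=\mathbf W/2$ and $\mathbf N=\mathbf{JWJ}/2$.

(b) Let $\mathbf S=\operatorname{sym}(\mathbf M)$. The matrix $|\mathbf S|=(\mathbf S^2)^{1/2}$ is block diagonal, so $\mathbf W=|\mathbf S|+\mathbf S$ is a lift. Its trace is $\|\mathbf S\|_*\le\operatorname{Tr}\mathbf P+\operatorname{Tr}\mathbf N$. Also $|\mathbf S|(v,v)^2\le\mathbf S^2(v,v)$.

(c) For $y_i>0$, let $\rho_i=\min(y_i,\beta)/2$. Let $w_i$ have $\sqrt{\rho_i}$ times the $i$-th unit vector as its upper part, and $\mathbf M(i,:)^\dagger/\sqrt{\rho_i}$ as its lower part. Then $\sum_iw_iw_i^\dagger$ is a lift. Its first $m$ diagonal entries are the $\rho_i$, or zero. Each of the others is at most
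$$\frac1{8n}\sum_i(y_i+y_i^2/\beta)\le\frac\tau{4n}\le\beta.$$
Its trace is at most $\tau/2+\tau/4$, so (a) applies. ∎

*Proof of Lemma II.2.* The first inequality is immediate. For the second, represent a measure satisfying (4) by a step function $y:[0,m]\to\mathcal B$, padded with zeros, such that $\|y(u)\|_1$ is nonincreasing.

The rows $\int_{i-1}^iy(u)\,du$ form a feasible array by convexity. The sum of row $i$ is at least $\|y(u)\|_1$ for $u>i$. Hence $\int_1^m\|y\|_1^2\le\Phi^2$.

The single row with entries $(\int_0^1y_k^2)^{1/2}$ is also feasible, because $\sqrt{\beta_k\tau_k}\le\tau_k$. By Minkowski's inequality its value is at least $\int_0^1\|y\|_1^2$. ∎

*Proof of Lemma III.1.* The first claim follows from $0\le\log(1+a)\le a$ for $a\ge0$. For the second we may assume $x>0$. Let $\Delta=|\mathbf X(v,v')-\mathbf X'(v,v')|$. For fixed $u$, put
$$\mathbf B=\tfrac12(\mathbf X+\mathbf X')+u\mathbf I,\qquad\mathbf Z=\tfrac12\mathbf B^{-1/2}(\mathbf X-\mathbf X')\mathbf B^{-1/2}.$$
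The midpoint gap of $-\log\det(\mathbf I+\cdot/u)$ equals $-\log\det(\mathbf I-\mathbf Z^2)\ge\|\mathbf Z\|^2$. Moreover,
$$\Delta/2\le\|\mathbf Z\|\sqrt{\mathbf B(v,v)\mathbf B(v',v')}\le\|\mathbf Z\|(x/4+u).$$
So the gap is at least $4\Delta^2/(25x^2)$ when $u\le x$. Integrating over $u\le\min(x,1)$ gives $D_\psi\ge\frac8{75}\Delta^2\min(x,1)^{3/2}/x^2$. ∎

*Proof of Lemma III.2.* Restrict $\mathcal B$ to the active coordinates. The zero measure then satisfies (4) strictly, so Lagrange duality gives nonnegative multipliers with
$$m\mu+\sum_k(\theta_k\tau_k+b_k\beta_k\tau_k)=\Phi_*^2,$$
$$\|y\|_1^2\le\mu+\sum_k(\theta_ky_k+b_ky_k^2)\qquad(y\in\mathcal B).\tag{8}$$
Increase each $b_k$ slightly, and then replace $\theta_k$ by $\theta_k+b_k\beta_k$. This preserves (8), and Lemma II.2 gives the first two claims.

Let $a_k$ be the terms of the sum in (5), and suppose that their total $S$ exceeds $4$. Put $y_k=2za_k/S$ on these indices and $y_k=0$ elsewhere. Then $\|y\|_2^2\le4n/S<n$. Now (8) gives $4z^2\le z^2+2z^2+4z^2/S<4z^2$, a contradiction. ∎

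*Proof of Lemma IV.1.* Let $W$ attain $\phi_t(1)$ and let $W'$ attain $\phi_t(-1)$. Testing each point in the other program shows that $e_t(W)\le p_t\le e_t(W')$. Thus $p_t\in e_t(\mathcal K)$.

Affine functions have zero midpoint gap, so (6) gives
$$\phi_t(1)+\phi_t(-1)\ge2F_{t-1}\big(\tfrac12(W+W')\big)\ge2\min F_{t-1}.$$
Since $\phi_t$ is concave, $\min F_t=\phi_t(g_t)\ge\min F_{t-1}+g_tp_t$. Summing gives $\sum_tg_tp_t\le\min F_T-\min R$. The claim follows from $l_t(p_t)-l_t(a)\le Gg_t(p_t-a)$. ∎

### B. Proof of the upper bound in Theorem IV.1

We first verify (6). Fix $t,W,W'$ and write $z=z_t$. Let $\Delta_k$ be the absolute difference of the $(i_t,m+j_t)$ entries of $\mathbf W_k$ and $\mathbf W_k'$. Let $w_k$ be the sum of their four diagonal entries at $i_t$ and $m+j_t$. Put
$$x_k=w_k/u_k,\qquad h_k=\sigma_k\max(\sqrt{x_k},x_k^2).$$

The coefficient of $E_{i_tj_t}$ in $R+Q_1+\dots+Q_t$ is $z^2/(\lambda n)$. The midpoint gap of this function is therefore at least $\lambda^{-1}\sum_kI_k$, where
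$$I_k=\frac{z^2}{2n}\Delta_k^2+\theta_ku_kD_\psi(\mathbf W_k/u_k,\mathbf W_k'/u_k).$$
By Lemma III.1, $\Delta_k^2\le10\min(n/z^2,h_k)I_k$. Fourier inversion and the AM–GM inequality give
$$|e_t(W)-e_t(W')|\le\sum_k\Delta_k\le D_{R+Q_1+\dots+Q_t}+\frac{5\lambda}2\sum_k\min(n/z^2,h_k).\tag{9}$$

For type I we have $u_k\ge\beta_k$, so $x_k\le8$. For type II we have $\sigma_kx_k^2=w_k^2/n$. In both cases,
$$h_k\le23\,\sigma_k\sqrt{\min(x_k,8)}+\mathbf 1_{\{k\text{ of type II}\}}\,w_k^2/n.\tag{10}$$
The second terms in (10) sum to at most $16$, by the definition of $\mathcal K$. We split the first terms according to $\theta_k$.

- For $\theta_k\le z$, the first term is at most $66/b_k$. By (5), these terms contribute at most $264$ to the last sum in (9).
- For $\theta_k>z$, we use $\sigma_k\sqrt{x_k}\le\frac12(\sigma_kz/\theta_k+w_k/z)$. By (5) at $2^{j+1}z$, the $\sigma_k$ with $2^jz<\theta_k\le2^{j+1}z$ sum to at most $16$. Hence $\sum_{\theta_k>z}\sigma_kz/\theta_k\le32$.

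Altogether,
$$\sum_k\min(n/z^2,h_k)\le648+\frac{12}z\sum_{\theta_k>z}w_k.$$
Each $H_s-Q_s$ is affine, and $D_{Q_t}\le Q_t(W)+Q_t(W')$. So (9) implies (6).

It remains to add up the terms in Lemma IV.1. By (3) and Lemma III.1,
$$\max R-\min R\le\Big(m\mu+2\sum_k\theta_k\tau_k\Big)\Big/\lambda\le6\Phi^2/\lambda,$$
and $Q_t\le2\lambda$.

At the $N$-th visit to a row or column $v$, we have $z_t\ge\lambda\sqrt N$. The coefficient of $\mathbf W_k(v,v)$ in $H_t$ is then at most $30/\sqrt N$, and it vanishes unless $N<\theta_k^2/\lambda^2$. Its total over all rounds is at most $60\theta_k/\lambda$. Thus
$$\sum_tH_t\le812\lambda T+180\Phi^2/\lambda.$$
The regret is at most $998\,G\Phi\sqrt T$. It is also at most $2GT$. ∎

### C. Proof of the lower bounds in Theorem IV.1

For a set $\Lambda$ of $q$ frequencies, let $\mathcal P_\Lambda$ be the set of functions $\mathbb Z_d\to\mathbb C$ with spectrum in $\Lambda$, modulus at most $1$, and Fourier coefficients of modulus at most $q^{-1/2}$. Let $\epsilon_t$ be independent uniform signs.

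**Lemma VII.1.** Let $s_1,\dots,s_N\in\mathbb Z_d$, and suppose that $\mathbf U=(\omega^{-ks_t}/\sqrt N)_{k\in\Lambda,\,t\le N}$ satisfies $\|\mathbf U\|^2\le3$. Then
$$\mathbb E\max_{f\in\mathcal P_\Lambda}\operatorname{Re}\sum_t\epsilon_tf(s_t)\ge c\sqrt{qN/\ell}$$
with $\ell=\log(ed)$. If $\Lambda$ is an interval, the same holds with $\ell=1$.

*Proof.* For $a\in\mathbb C^\Lambda$ let $f_a(s)=q^{-1/2}\sum_ka_k\omega^{ks}$. There is a family $\mathcal F$ of at most $8qe^\ell$ unit vectors such that
$$\max(\|a\|_\infty,\|f_a\|_\infty)\le2\max_{\varphi\in\mathcal F}|\langle a,\varphi\rangle|.\tag{11}$$
In general, take the coordinate vectors and the evaluations at all $d$ points. For an interval, take instead the coordinate vectors and the evaluations at the $7q$-th roots of unity. These suffice by Bernstein's inequality $\|P'\|_\infty\le q\|P\|_\infty$ for polynomials of degree less than $q$ on the unit circle.

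Let $\gamma\ge1$ be a constant. For each $\varphi\in\mathcal F$, round the real and imaginary parts of $\langle\mathbf U\epsilon,\varphi\rangle/(\gamma\sqrt\ell)$ to the nearest integers. Let $Z$ be the list of these integers. By Hoeffding's inequality, a coordinate of $Z$ equals $h\ne0$ with probability $\pi_h\le2e^{-h^2\gamma^2\ell/24}$. Its entropy is at most
$$2\sum_{h\ne0}\sqrt{\pi_h}\le Ce^{-\gamma^2\ell/48}.$$
For a large absolute $\gamma$, the entropy of $Z$ is therefore at most $q/12$.

Put $\bar\epsilon=\mathbb E[\epsilon\mid Z]$. Pinsker's inequality and the independence of the signs give, in terms of mutual information,
$$\mathbb E\|\bar\epsilon\|_2^2\le2\sum_tI(\epsilon_t;Z)\le2I(\epsilon;Z)\le q/6.$$

Take $a=\mathbf U(\epsilon-\bar\epsilon)$. Given $Z$, the real and imaginary parts of each $\langle\mathbf U\epsilon,\varphi\rangle$ lie in fixed intervals of length $\gamma\sqrt\ell$. Hence $|\langle a,\varphi\rangle|\le\gamma\sqrt{2\ell}$, and (11) shows that $f_a/(3\gamma\sqrt\ell)\in\mathcal P_\Lambda$. Finally,
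$$\mathbb E\sum_t\epsilon_tf_a(s_t)=\sqrt{N/q}\,\big(\mathbb E\|\mathbf U\epsilon\|_2^2-\mathbb E\|\mathbf U\bar\epsilon\|_2^2\big)\ge\sqrt{N/q}\cdot\frac q2.\qquad∎$$

We now prove both lower bounds together. Let $\ell=1$ for a low-pass profile, and $\ell=\log(ed)$ otherwise.

*Step 1: arranging the frequencies.* Start with an optimal array and split its columns between $\mathbb Z_d^+$ and the complement. One part has value at least $\Phi^2/4$. After a reflection, we may suppose that it is supported on $\mathbb Z_d^+$.

In the low-pass case, define the integer intervals
$$B_j=[2^j-1,\,2^{j+1}-2],\qquad B_j'=[2^{j+1}-2,\,2^{j+2}-3]\qquad(j\ge0).$$
For $k\in B_j$, replace $y_{ik}$ by the average of the old $y_{il}$ over $l\in B_j'$, with zeros beyond $\lfloor d/2\rfloor$. Since $k\le l$, the constraints of face $k$ hold by monotonicity and convexity. Row norms do not increase, and row sums are halved. The new array is feasible, has value at least $\Phi^2/16$, and has rows constant on each $B_j$.

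*Step 2: merging short rows.* Scale the array down to value $\min(\Phi^2,T/\ell)/16$, and write $Y_i$ for its row sums. Call a nonzero row *short* if $Y_i^2<n/2$.

Two short rows $i,i'$ can be replaced by the single row $(y_{ik}^2+y_{i'k}^2)^{1/2}$, scaled down to have sum $(Y_i^2+Y_{i'}^2)^{1/2}$. This preserves feasibility, the value, and constancy on the $B_j$. Repeat until at most one short row remains, and delete that row if it is not the only nonzero one. The final value $V$ satisfies
$$\tfrac1{32}\min(\Phi^2,T/\ell)\le V\le T/\ell.$$

For each nonzero row put $X_i=Y_i/\sqrt n$ and $T_i=TX_i^2/V$. Then
$$n\sum_iT_i=T,\qquad T_i\ge\ell X_i^2,\qquad T_i\ge\tfrac12.$$
If there is only one nonzero row, the last inequality follows from $T\ge n$.

*Step 3: one tube.* Fix a nonzero row. Write $x_k=y_{ik}/\sqrt n$ and $X=X_i$, so that $\|x\|_2\le1$ and $\|x\|_1=X$. Let $q$ be the largest power of two not exceeding $\max(1,X^2/4)$, and let $N=q\lceil T_i/q\rceil$. Then $X^2\le8q$ and $T_i\le N\le3T_i$. Any $q-1$ coordinates of $x$ sum to at most $\sqrt{q-1}\le X/2$.

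There are disjoint sets $\Lambda_h\subset\mathbb Z_d^+$ of size $q$ such that the numbers $\xi_h=\min_{k\in\Lambda_h}x_k$ satisfy
$$X/2\le q\sum_h\xi_h\le X.\tag{12}$$
In the low-pass case, discard the blocks $B_j$ shorter than $q$, which have $q-1$ elements in all. Cut the remaining nonzero blocks into intervals of length $q$. In the general case, sort $x$ decreasingly and take consecutive full groups of size $q$. Then $q\xi_h$ dominates the sum of the coordinates with ranks $hq,\dots,(h+1)q-1$, which gives (12).

Next we choose $N$ sample points. In the low-pass case, use each of the points $\lfloor ad/q\rfloor$, $0\le a<q$, exactly $N/q$ times. Their cyclic spacing is at least $d/(2q)$. The large sieve [15] states that
$$\sum_a|P(e^{2\pi\mathrm i\alpha_a})|^2\le(q+\delta^{-1})\|P\|_{L^2}^2$$
if $\deg P<q$ and the $\alpha_a$ are $\delta$-separated modulo one. Hence $\|\mathbf U\|^2\le3$ for every $\Lambda_h$.

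In the general case, choose the points independently and uniformly. If $q=1$, then $\|\mathbf U\|=1$. Otherwise $N/q\ge4\ell$. The matrix $\mathbf{UU}^\dagger$ has mean $\mathbf I_q$ and is a sum of independent positive semidefinite matrices of norm $q/N$. The matrix Chernoff bound [16] gives
$$\Pr(\|\mathbf U\|^2\ge3)\le q(e^2/27)^{N/q}\le\tfrac12.$$
So for some fixed choice of points, the sets with $\|\mathbf U\|^2\le3$ carry at least half of $\sum_h\xi_h$. Discard the other sets.

Now consider the tubes
$$f=\tfrac14\operatorname{Re}\sum_h\xi_h\sqrt q\,f_h,\qquad f_h\in\mathcal P_{\Lambda_h}.$$
They satisfy $|f|\le X/(4\sqrt q)\le1$, and $|\hat f(\pm k)|\le x_k/4$ for $k\in\mathbb Z_d^+$. By Lemma VII.1 and (12),
$$\mathbb E\max_f\sum_t\epsilon_tf(s_t)\ge cX_i\sqrt{T_i/\ell}.$$

*Step 4: the whole tensor.* Use these points in all $n$ tubes of each nonzero row. This gives a list of at most $3T$ entries. By Lemma II.1(c), any separate choices of the tubes from Step 3, with zeros elsewhere, form a tensor in $\mathcal S$. Summing over the list,
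$$\mathbb E\max_{\mathcal A\in\mathcal S}\sum_t\epsilon_t\mathcal A(i_t,j_t,s_t)\ge cn\sum_iX_i\sqrt{T_i/\ell}=c\sqrt{VT/\ell}.$$

Cut the list into three parts of length at most $T$. One of them has at least a third of this expected maximum. The adversary plays that part with losses $l_t(p)=-G\epsilon_tp$, followed by zero losses. Every learner has expected loss zero. The expected regret is therefore at least $cG\sqrt{VT/\ell}\ge c\Psi(T/\ell)$. ∎

### D. Proof of Theorem IV.2

Write $L=\log d$ and
$$K(a,t)=\min\{\|a'\|_1+t\|a''\|_2:\ a=a'+a''\}.$$

**Lemma VII.2.** With probability $1-o(1)$, the elements $0,\pm k_1,\dots,\pm k_r$ are distinct, and every $a\in\mathbb C^r$ satisfies
$$\max_{s\in\mathbb Z_d}\Big|\operatorname{Re}\sum_ha_h\omega^{k_hs}\Big|\ge cK(a,\sqrt L).\tag{13}$$

*Proof.* Throughout, $d$ is large. Let $\mathbb T=\mathbb R/\mathbb Z$, and write $|\cdot|$ also for Haar measure on $\mathbb T^r$. For $\alpha\in\mathbb R^r$ let
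$$S_\alpha(u)=\sum_h\alpha_h\cos2\pi u_h.$$
If $a_h=\alpha_he^{2\pi\mathrm iu_h}$ and $\mathbf k=(k_1,\dots,k_r)$, the real part in (13) is $S_\alpha(u+s\mathbf k/d)$. It suffices to treat $K(\alpha,\sqrt L)=1$. In that case $\|\alpha\|_2\le1$, so $S_\alpha$ is $2\pi\sqrt r$-Lipschitz in the maximum norm.

*Step 1: moments.* For $p\ge2$ one has $\|\sum_h\alpha_h\epsilon_h\|_{L^p}\asymp K(\alpha,\sqrt p)$ [17], [18]. Write each cosine as a sign times its modulus. The contraction principle and Jensen's inequality then give
$$\|S_\alpha\|_{L^p(\mathbb T^r)}\asymp K(\alpha,\sqrt p).\tag{14}$$
In particular $\|S_\alpha\|_{2p}\le C\|S_\alpha\|_p$. By symmetry and the Paley–Zygmund inequality for $|S_\alpha|^p$, we have $S_\alpha\ge\frac12\|S_\alpha\|_p$ on a set of measure at least $e^{-Cp}$. Take $p$ to be a small constant multiple of $L$. We obtain an absolute $\delta>0$ such that
$$|\{S_\alpha\ge4\delta\}|\ge e^{-L/100}.\tag{15}$$

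Let $\kappa=2\lceil\sqrt L\rceil$. There are at most $(2r+1)^\kappa=d^{o(1)}$ integer vectors $v$ with $0<\|v\|_1\le\kappa$. Each satisfies $v\cdot\mathbf k\equiv0\pmod d$ with probability at most $\kappa/d$. With probability $1-o(1)$ none does, and then the frequencies are distinct.

On this event, expanding in exponentials shows that the $\kappa$-th moment of $S_\alpha(u+s\mathbf k/d)$ over $s$ equals that of $S_\alpha$ over $\mathbb T^r$. By (14), this proves (13) whenever $K(\alpha,\sqrt\kappa)>\delta/4$. It remains to treat the set
$$\Omega=\{\alpha:\ K(\alpha,\sqrt L)=1,\ K(\alpha,\sqrt\kappa)\le\delta/4\}.$$

*Step 2: concentration.* Let $\alpha\in\Omega$ and let $\Gamma\subset\mathbb T^r$ be finite and nonempty. Put $F(u)=\max_{g\in\Gamma}S_\alpha(u+g)$. We claim that
$$|\{F\ge4\delta\}|\ge e^{-\kappa}\quad\Longrightarrow\quad|\{F<3\delta\}|\le e^{-\kappa}.\tag{16}$$
Write $\alpha=\alpha'+\alpha''$ with $\|\alpha'\|_1+\sqrt\kappa\|\alpha''\|_2\le\delta/4$, and define $F''$ from $\alpha''$ in the same way. Then $|F-F''|\le\|\alpha'\|_1$. Changing $u_h$ changes $F''$ by at most $2|\alpha_h''|$. McDiarmid's inequality gives $|F-\mathbb EF''|\le\delta/2$ outside a set of measure at most $2e^{-2\kappa}<e^{-\kappa}$. This proves (16).

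*Step 3: covering the torus.* Put $Q=\lceil L^2\rceil$ and $J=\lfloor L/(10\log Q)\rfloor$. Then
$$\kappa J\asymp L^{3/2}/\log L,\qquad r\log r=o(\kappa J).\tag{17}$$
Let $x_1,\dots,x_{4J}$ be independent and uniform in $\mathbb T^r$, and let
$$\Gamma_j=\Big\{\sum_{i\le j}n_ix_i:\ 0\le n_i<Q\Big\},\qquad\Gamma_0=\{0\}.$$
Fix $\alpha\in\Omega$, and let $F_j$ be the function of Step 2 for $\Gamma_j$. The sets $V_j=\{F_j\ge4\delta\}$ increase with $j$, and the sets $U_j=\{F_j<3\delta\}$ decrease.

An index $j\le2J$ *fails* if $|V_{j-1}|<e^{-\kappa}$ and $|V_j|<\frac Q2|V_{j-1}|$. The set $V_j$ is the union of $Q$ translates of $V_{j-1}$ by multiples of $x_j$. Given the past, their pairwise overlaps have expected total measure $\binom Q2|V_{j-1}|^2$. By the Bonferroni and Markov inequalities, the conditional probability of failure is at most $Qe^{-\kappa}\le e^{-\kappa/2}$.

An index $j>2J$ *fails* if $|U_{j-1}|\le e^{-\kappa}$ and $|U_j|>e^{-\kappa/2}|U_{j-1}|$. We have $U_j\subset U_{j-1}\cap(U_{j-1}-x_j)$, and this intersection has conditional expected measure $|U_{j-1}|^2$. Again the conditional probability of failure is at most $e^{-\kappa/2}$.

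The probability that $J$ or more indices fail is thus at most $2^{4J}e^{-\kappa J/2}$. Suppose that fewer fail. Since $(Q/2)^Je^{-L/100}>1$, (15) forces $|V_{2J}|\ge e^{-\kappa}$. Then (16) gives $|U_{2J}|\le e^{-\kappa}$, and hence $|U_{4J}|\le e^{-\kappa J/2}$.

If $F_{4J}<2\delta$ at some point, then $U_{4J}$ contains a cube of radius $\delta/(2\pi\sqrt r)$. Such a cube has measure $e^{-O(r\log r)}$, which contradicts (17). So $F_{4J}\ge2\delta$ everywhere.

The set $\Omega$ contains a $\delta/2$-net of itself in the $\ell_1$ norm, of size $e^{O(r\log r)}$. A union bound and (17) show that, with probability $1-o(1)$,
$$\max_{g\in\Gamma_{4J}}S_\alpha(u+g)\ge3\delta/2\qquad\text{for all }\alpha\in\Omega,\ u\in\mathbb T^r.\tag{18}$$

*Step 4: passing to a cyclic orbit.* We couple the $x_j$ with $\mathbf k$. Let $M=Q^2$, so that $M^{4J}\le d$. Regard the $x_j$ as points of $[0,1)^r$, and take one more independent uniform point $x_0$. Define, coordinatewise,
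$$\zeta=\sum_{j=1}^{4J}\lfloor Mx_j\rfloor M^{-j}+M^{-4J}x_0,\qquad\mathbf k=\lfloor d\zeta\rfloor.$$
Then $\zeta$ is uniform in $[0,1)^r$, so $\mathbf k$ is uniform in $\mathbb Z_d^r$.

Modulo one, each coordinate of $M^{j-1}\zeta$ has the same first base-$M$ digit as that of $x_j$. Hence $M^{j-1}\mathbf k/d$ is within $2/M$ of $x_j$ in the maximum norm. For $s=\sum_jn_jM^{j-1}$, the point $s\mathbf k/d$ is therefore within $8JQ/M\le1/L$ of $\sum_jn_jx_j$.

Replacing the points of $\Gamma_{4J}$ by these orbit points changes (18) by at most $2\pi\sqrt r/L=o(1)$. This proves (13) on $\Omega$. ∎

To finish the proof of the theorem, fix frequencies as in Lemma VII.2 and let $q=2r+1$. Expand a tube of a tensor in $\mathcal S_\Lambda$ in the constant function and the $2r$ sines and cosines. The constant term is at most $1$ in absolute value, so the rest of the tube is bounded by $2$. By (13), the coefficient vector splits as
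$$w=w'+w'',\qquad\|w'\|_1\le C,\qquad\|w''\|_2\le C/\sqrt L.$$
Let $\mathcal K$ consist of the tensors in $\mathcal S_\Lambda$ together with such a splitting of each tube. It is compact and convex.

Put $p=1+1/\log q$ and
$$\rho(w',w'')=(\log q)\|w'\|_p^2+q\|w''\|_2^2.$$
On $\mathcal K$ we have $0\le\rho\le C(\log q+q/L)\le Cq/L$.

For $1<p\le2$, the midpoint gap of $\|\cdot\|_p^2$ between $a$ and $b$ is at least $\frac{p-1}2\|a-b\|_p^2$ [19]. Also $\|\cdot\|_1\le e\|\cdot\|_p$ and $\|\cdot\|_1\le\sqrt q\|\cdot\|_2$ on $\mathbb R^q$. So if two tubes differ by $\Delta$ at some entry, their splittings satisfy $\Delta^2\le CD_\rho$.

It follows that (6) holds with $R=\lambda^{-1}\sum_{i,j}\rho(w'_{ij},w''_{ij})$ and $H_t=C\lambda$, for any $\lambda>0$. Lemma IV.1 bounds the regret by
$$CG\Big(\frac{mnq}{\lambda L}+\lambda T\Big).$$
Taking $\lambda=\sqrt{mnq/(LT)}$ completes the proof. ∎
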